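\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\done}{\hfill$\square$\bigskip}

\begin{document}
\title{Exact Asymptotics for the Run Length of the CUSUM Test with Observation-Adjusted Control Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a factor $1+o(1)$, the average run length (ARL) of the CUSUM test with observation-adjusted control limits (CUSUM-OAL) of Tang and Han, as the scale $c$ of the limit grows. In control and under small changes, the ARL grows like $e^{\rho c}$, where $\rho$ solves a variational problem. For regular non-lattice increments we also obtain the prefactor, for every smooth decreasing limit function. Its order lies between $c^{-1/2}$ and $c^{1/2}$, and both extremes occur. Under larger changes the ARL has order $c^2$, $c$, $c^{1/3}$ or $1$, and we find each constant. The results sharpen the earlier estimates and correct two of them. Closed forms are given for normal observations.
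\end{abstract}

\emph{Keywords}: CUSUM-OAL test, average run length, exact asymptotics, change detection.

\section{INTRODUCTION}

Sequential tests for a change in distribution are calibrated and compared through their average run lengths; see Siegmund (1985) and Lai (1995). Let $X_1,X_2,\ldots$ be independent observations, $p_{v_0}$ the in-control density and $p_{v_1}$ a reference post-change density. Put
\[
Z_i=\log\frac{p_{v_1}(X_i)}{p_{v_0}(X_i)},\qquad S_n=\sum_{i=1}^nZ_i,\qquad M_n=\max_{0\le j<n}(S_n-S_j).
\]
The CUSUM test of Page (1954) is $T_C(c)=\min\{n\ge1:M_n\ge c\}$. Tang and Han (2023) let the control limit fall when the recent observations are large. Given a decreasing function $g$ and $0<a<\infty$, their sliding-window CUSUM-OAL test is
\begin{equation}\label{T}
T=\min\{n\ge1:\ M_n\ge cg(\hat Z_n)\},\qquad
\hat Z_n=\frac{S_n-S_{(n-m)^+}}{n\wedge m},\qquad m=\lceil ac\rceil .
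\end{equation}

Suppose that all the observations have law $P_v$, so that $v=v_0$ is the in-control case. Write $\PP,\EE$ for probability and expectation, and $\mu,\sigma^2$ for the mean and variance of $Z_1$. The main estimates of Tang and Han, called Theorem 3 in their Section 3 and displayed in their Appendix, assert that as $c\to\infty$,
\begin{align}
&c^{-1}\log \EE T\to g(\mu)\theta_v^* &&(\mu<0),\label{old1}\\
&\frac{(cg(0))^2}{8\sigma^2\log c}(1+o(1))\le \EE T\le\frac{(cg(0))^2}{\sigma^2(1-\Phi(1))}(1+o(1))&&(\mu=0),\label{old2}\\
&\EE T\sim cg(\mu)/\mu&&(\mu>0).\label{old3}
\end{align}
Here $\Phi$ is the standard normal distribution function, and $\theta_v^*$ is computed from the tangent to $g$ at $\mu$. We know of no later sharpening of these estimates.

For a constant limit, the exact order of the ARL and its exponential limit law are classical; see Siegmund (1985) and Pollak and Tartakovsky (2009). Sharp approximations for scan statistics were obtained by Siegmund and Venkatraman (1995) and Chan and Lai (2003). In those problems each candidate segment is judged by its own sum and length. The rule (\ref{T}) couples two overlapping segments, the maximizing CUSUM segment and the window, and its behaviour depends on which is longer.

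Our purpose is to replace (\ref{old1})--(\ref{old3}) by asymptotic equalities. The main result is a formula for $\EE T$ when $\mu<0$, including its prefactor, which requires neither convexity of $g$ nor uniqueness of the most likely path to an alarm. It shows that the exponent in (\ref{old1}) is incorrect in general, even for linear $g$. We also close the logarithmic gap in (\ref{old2}), and show that (\ref{old3}) needs an additional factor.

Section 2 identifies this factor through a limiting relationship with a test based on the sum of logarithmic likelihood ratios (SLR). Section 3 states the ARL asymptotics and compares $T$ with the CUSUM test. Section 4 treats normal observations, and Section 5 concludes. The proofs are in the Appendix.

\section{AN SLR TEST AND ITS LIMITING RELATIONSHIP WITH THE CUSUM-OAL TEST}

Throughout, $Z_1$ is nondegenerate with finite mean, and $g:\mathbb R\to\mathbb R$ is continuous and nonincreasing with $g(0)>0$. Limits are taken as $c\to\infty$ unless otherwise stated. Let
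\[
x^*=\inf\{x:g(x)\le0\}\in(0,\infty],\qquad N=\inf\{n\ge1:S_n\ge nx^*\}.
\]
By the Sparre Andersen formula (Feller 1971, Section XII.7),
\begin{equation}\label{q}
q:=\PP(N=\infty)=\exp\Big\{-\sum_{n\ge1}\frac1n\PP(S_n\ge nx^*)\Big\}.
\end{equation}
We have $q>0$ exactly when $\mu<x^*$, and $q<1$ exactly when $\PP(Z_1\ge x^*)>0$.

\medskip
\textbf{Theorem 1.} \textit{Almost surely, $T\to N$. If $\mu\le0$, then also $\mathbf 1\{T>m\}\to\mathbf 1\{N=\infty\}$ almost surely.}
\medskip

Tang and Han obtain an SLR test as a limit by making $g$ steeper (their Theorem 2). Theorem 1 is the counterpart for fixed $g$. However large $c$ is, the test stops at the outset with probability about $1-q$, because the control limit becomes nonpositive.

\section{EXACT ESTIMATION AND COMPARISON OF THE ARLS}

Let
\[
\psi(\theta)=\log\EE e^{\theta Z_1},\qquad I(x)=\sup_{\theta\ge0}\{\theta x-\psi(\theta)\},\qquad G=g/a,
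\]
and let $x_0>0$ be the unique root of $G(x)=x$. When $\mu<0$ we use the following conditions.

\smallskip\noindent
\textbf{(A)} $\PP(Z_1>0)>0$, and $\psi(\theta)<\infty$ for some $\theta>0$.\\
\textbf{(B)} $g\in C^2$, the set $\{\psi<\infty\}$ is open, and $Z_1$ is non-lattice, that is, $|\EE e^{itZ_1}|<1$ for $t\ne0$.
\smallskip

Condition (A) is the distributional assumption of Tang and Han. Condition (B) is needed only for the prefactor. Define
\begin{equation}\label{var}
J_*=\inf\Big\{\int_0^\infty I(\varphi'(s))\,ds:\ \varphi(t)\ge G(\varphi(1))\text{ for some }t>0\Big\},\qquad \rho=aJ_*,
\end{equation}
where $\varphi$ ranges over continuous paths with $\varphi(0)=0$ and finitely many linear pieces.

\medskip
\textbf{Theorem 2.} {\itshape
\begin{enumerate}
\item[(i)] If $\mu<0$ and (A) holds, then $c^{-1}\log\EE T\to\rho\in(0,\infty)$. Moreover, $qT/\EE T$ converges in law and with all moments to $\chi\mathcal E$, where $\chi$ is Bernoulli$(q)$ and $\mathcal E$ is an independent standard exponential variable.
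\item[(ii)] If $\mu=0$ and $\sigma^2<\infty$, then $\EE T\sim q\,(cg(0))^2/\sigma^2$.
\item[(iii)] If $0<\mu<x^*$, then $\EE T\sim q\,cg(\mu)/\mu$.
\item[(iv)] If $\mu=x^*$, $\sigma^2<\infty$, and $g'(\mu)$ exists and is negative, then
\[
\EE T\sim\sqrt{8/\pi}\;\EE(\Xi^{1/3})\;\EE(S_N-N\mu)\Big(\frac{c\,|g'(\mu)|}{\mu\sigma^2}\Big)^{1/3},
\]
where $\Xi=\inf_{0<s\le1}W^+(s)/s^2$ and $W^+$ is the standard Brownian meander.
\item[(v)] If $\mu>x^*$, then $\EE T\to\EE N=\exp\{\sum_{n\ge1}n^{-1}\PP(S_n<nx^*)\}<\infty$.
\end{enumerate}}

\textbf{Remark 1.} In case (i), the ratio of the standard deviation of $T$ to its mean tends to $\sqrt{2/q-1}$, whereas for the CUSUM test it tends to one. This agrees qualitatively with the large in-control standard deviations that Tang and Han report.
\medskip

We next refine case (i). Assume $\mu<0$, (A) and (B), and put
\[
\kappa(x)=-G'(x)\ge0,\qquad \epsilon=m-ac\in[0,1),\qquad \bar z=\operatorname{ess\,sup}Z_1 .
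\]
Under $\PP^\theta$ let the $Z_i$ be i.i.d.\ with law $e^{\theta z-\psi(\theta)}\PP(Z_1\in dz)$, whose mean and variance we denote by $\mu_\theta$ and $\sigma_\theta^2$. For $\mu\le x<\bar z$, let $\theta(x)$ solve $\mu_\theta=x$.

The function $\psi$ tends to infinity at both ends of its domain. Hence for $h>\min\psi$ the equation $\psi=h$ has two roots $\beta<\alpha$, and $\mu_\beta<0<\mu_\alpha$. For $h=0$ the roots are $0$ and a number $\gamma>0$. Set
\[
\zeta(h)=\exp\Big\{-\sum_{n\ge1}\frac1n\big[\PP^\beta(S_n>0)+\PP^\alpha(S_n\le0)\big]\Big\}.
\]

Crossings of the limit occur in clusters, and the next constant corrects for this. Given $\lambda>0$, $\kappa\ge0$ and $\theta$, let $(U_j)$ be a random walk with the step law of $\PP^\theta$, independent of $(S_j)$. Put
\begin{equation}\label{xi}
\xi_j=(1+\kappa)S_j-\kappa U_j,\qquad\bar\xi=\sup_{j\ge1}\xi_j,
\end{equation}
\begin{equation}\label{H}
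\HH(\lambda,\kappa,\theta)=\EE(1-e^{\lambda\bar\xi})^+=\exp\Big\{-\sum_{n\ge1}\frac1n\EE\min(1,e^{\lambda\xi_n})\Big\}.
\end{equation}
The second equality is a form of Spitzer's (1956) identity. The constant is positive if $\EE\xi_1<0$, and zero otherwise.

An alarm can arise in three ways. In the following definitions, $x$ is the window average at the alarm.

\smallskip
\emph{1. The maximizing segment is longer than the window.} If $x_0<\bar z$, let $K_1=[\mu,x_0]$. Otherwise let $K_1=[\mu,x_1]$, where $x_1<\bar z$ is any point with $\theta(x_1)>\gamma(1+\max_{[\mu,\bar z]}\kappa)$. For $x\in K_1$ define
\[
\theta_1(x)=\theta(x),\quad\lambda_1(x)=\gamma,\quad J_1(x)=I(x)+\gamma(G(x)-x),\quad f_1(x)=\frac{\zeta(0)}{\gamma\mu_\gamma\sigma_{\theta(x)}}.
\]

\emph{2. The maximizing segment is shorter than the window.} If $x_0\ge\bar z$, let $K_2=\emptyset$. Otherwise put $\theta_0=\theta(x_0)$ and determine $h=h(x)$, with its roots $\alpha,\beta$, from
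\begin{equation}\label{h}
\frac{G(x)}{\mu_\alpha}+\frac{G(x)-x}{|\mu_\beta|}=1,\qquad x\le x_0.
\end{equation}
The left side has negative derivatives in $x$ and $h$, and tends to infinity as $x\to-\infty$. Thus $h(x)$ is $C^2$, and it increases from $\psi(\theta_0)$ to infinity as $x$ decreases from $x_0$. Fix any $x_2<x_0$ with $h(x_2)>0$, so that $\beta<0$ at $x_2$. On $K_2=[x_2,x_0]$ define
\[
t=G(x)/\mu_\alpha\in(0,1],\qquad \Sigma^2=t\sigma_\alpha^2\mu_\beta^2+(1-t)\sigma_\beta^2\mu_\alpha^2,
\]
\[
\theta_2(x)=\beta,\quad\lambda_2(x)=\alpha-\beta,\quad J_2(x)=(\alpha-\beta)G(x)+\beta x-h,\quad f_2(x)=\frac{\zeta(h)}{(\alpha-\beta)\Sigma}.
\]
For $i=1,2$, set $w_i(x)=f_i(x)\HH(\lambda_i(x),\kappa(x),\theta_i(x))$.

\smallskip
\emph{3. The two lengths differ by a bounded amount.} If $x_0<\bar z$, put $\lambda_0=\theta_0/(1+\kappa(x_0))$. If in addition $\lambda_0<\min\{\gamma,\lambda_2(x_0)\}$, let
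\[
w_0=\frac{\EE\big[e^{\lambda_0Y}(1-e^{\lambda_0\bar\xi})^+\big]}{\theta_0\sigma_{\theta_0}},\qquad Y=\max\Big\{Y_1,\ -\inf_{j\ge0}U_j\Big\}.
\]
Here $U$ and $\xi$ are as in (\ref{xi}) with parameters $\kappa(x_0),\theta_0$, and $Y_1$ is an independent copy of $\sup_{j\ge0}S_j$. In all other cases let $w_0=0$ and omit the last term of (\ref{Lam}) below.

\medskip
\textbf{Theorem 3.} {\itshape Let $\mu<0$, and assume (A) and (B). Then $\EE T\sim q/\Lambda$, where
\begin{equation}\label{Lam}
\begin{split}
\Lambda={}&\sqrt{\frac m{2\pi}}\sum_{i=1}^2\int_{K_i\cap(-\infty,\,x_0-m^{-3/4}]}w_i(x)\,e^{\epsilon\lambda_i(x)G(x)-mJ_i(x)}\,dx\\
&+\frac{w_0}{\sqrt{2\pi m}}\,e^{\epsilon\lambda_0x_0-mI(x_0)}.
\end{split}
\end{equation}
Moreover, $J_*=\min_i\min_{K_i}J_i$, and there is a constant $C$ such that for all large $c$,
\begin{equation}\label{poly}
C^{-1}c^{-1/2}e^{\rho c}\le\EE T\le Cc^{1/2}e^{\rho c}.
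\end{equation}}

For convex limit functions, which include the linear ones, the integrals can be evaluated.

\medskip
\textbf{Corollary 1.} {\itshape In Theorem 3, suppose also that $g$ is convex and $g'(x_0)<0$. Exactly one of the following cases occurs.
\begin{enumerate}
\item[(a)] Either $x_0\ge\bar z$ (take $i=1$), or $x_0<\bar z$ and $\lambda_0>\lambda_i(x_0)$ for one $i$. Then $J_i'$ has a unique zero $\bar x$ in $K_i$, and
\[
\EE T\sim q\,\frac{\sqrt{J_i''(\bar x)}}{w_i(\bar x)}\,e^{mJ_i(\bar x)-\epsilon\lambda_i(\bar x)G(\bar x)}.
\]
\item[(b)] $x_0<\bar z$ and $\lambda_0=\lambda_i(x_0)$ for one $i$. Then the same formula holds with $\bar x=x_0$ and an additional factor $2$.
\item[(c)] $x_0<\bar z$ and $\lambda_0<\min\{\gamma,\lambda_2(x_0)\}$. Then
$\EE T\sim q\,w_0^{-1}\sqrt{2\pi m}\;e^{mI(x_0)-\epsilon\lambda_0x_0}$.
\end{enumerate}}

We can now compare $T$ with the CUSUM test. Let $P_{v_0}$ and $P_{v_1}$ be mutually absolutely continuous, and let $\rho_0$ be the value of $\rho$ at $v=v_0$. The logarithm of the in-control ARL of $T_C(c')$ is asymptotic to $c'$, so matching the in-control ARLs requires $c'\sim\rho_0c$. Applying Theorem 2 to $g$ and to the constant function $1$ gives
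\[
\frac{\EE T}{\EE T_C(c')}\longrightarrow
\begin{cases}
q\,g(0)^2/\rho_0^2,&\mu=0,\ \sigma^2<\infty,\\
q\,g(\mu)/\rho_0,&0<\mu<x^*,\\
0,&\mu>x^*.
\end{cases}
\]

\textbf{Remark 2.} Let $\mu_1<\infty$ be the mean of $Z_1$ under $P_{v_1}$, and suppose $a\mu_1\le g(\mu_1)$. In control we have $I(\mu_1)=\mu_1$, so a path climbing with slope $\mu_1$ in (\ref{var}) gives $\rho_0\le g(\mu_1)$. At $v=v_1$ the limit above is therefore at least $q$. Any first-order gain at the reference change then comes from the initial alarms of Theorem 1.

\section{ILLUSTRATION WITH NORMAL OBSERVATIONS}

Take $p_{v_0}$ and $p_{v_1}$ to be normal with variance one and means $0$ and $1$. In control, $Z_1$ is normal with mean $-1/2$ and variance one. Hence $\psi(\theta)=\theta(\theta-1)/2$, $\gamma=1$ and $\alpha+\beta=1$.

\medskip
\textbf{Example 1.} Let $g(x)=1-a\kappa(x+1/2)$ with a constant $\kappa>0$, and let $ac$ be an integer. Put
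\[
\lambda_0=\frac{1/a+1/2}{(1+\kappa)^2},\qquad \lambda=\frac1{1+2\kappa},\qquad s^2=(1+\kappa)^2+\kappa^2,
\]
and $\Psi(y)=\exp\{-2\sum_{n\ge1}n^{-1}\Phi(-y\sqrt n/2)\}$. Then $\zeta(h)=\Psi(\alpha-\beta)$, $J_1''=1$ and $J_2''=\lambda^{-2}$. At a zero of $J_i'$ we have $\HH=\Psi(\lambda_is)$, and at a zero of $J_2'$ we have $\lambda_2=\lambda$. Corollary 1 gives Table 1.

\begin{center}
\textbf{Table 1.} In-control ARL for a linear limit function.\\[5pt]
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c}
\hline
Range&$\rho$&Asymptotic value of $e^{-\rho c}\,\EE T$\\
\hline
$\lambda_0>1$&$1-a\kappa-a\kappa^2/2$&$q/[2\Psi(1)\Psi(s)]$\\
$\lambda<\lambda_0<1$&$a(1+\kappa)^2\lambda_0^2/2$&$q\sqrt{2\pi ac}/w_0$\\
$\lambda_0<\lambda$&$\lambda-a\kappa^2\lambda^2/2$&$q\lambda/[2\Psi(\lambda)\Psi(\lambda s)]$\\
\hline
\end{tabular}
\end{center}
As $\kappa\to0$, the first and third rows both reduce to the classical CUSUM formula $e^c/[2\Psi(1)^2]$.

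\medskip
\textbf{Example 2.} Take $a=1/4$ and $\kappa=1$ in Example 1. All the assumptions of Tang and Han hold. Their function $H_v$ is $-\theta/2+(1+3u/4)\theta^2/2$, and their equations $H_v(\theta_v^*)=0$ and $u=H_v'(\theta_v^*)$ give $u=1/2$. The exponent in (\ref{old1}) is then $8/11$, whereas Table 1 gives $\rho=5/8$.

The failure of (\ref{old1}) can also be checked directly. Let $c$ be a multiple of $4$. The alarm condition holds whenever the sum of the last $c/2$ increments plus the sum of the last $c/4$ increments is at least $7c/8$. This total is normal with mean $-3c/8$ and variance $5c/4$. Using disjoint blocks,
\[
\EE T\le\frac{c/2}{1-\Phi(\sqrt{5c}/2)}=e^{5c/8+o(c)}.
\]

\textbf{Example 3.} Let $a=1$, and let $g(x)=2-(x-1/2)^2/2$ for $x\ge1$ and $g(x)=15/8+(1-e^{2(x-1)})/4$ for $x\le1$. Then $x_0=3/2$, $J_1'\le0$ and $J_2'<0$, and $J_1=2$ on all of $[1,3/2]$. By Theorem 3, $\EE T$ has exact order $c^{-1/2}e^{2c}$. Together with the middle row of Table 1, this shows that both powers in (\ref{poly}) are attained.

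\section{CONCLUSION}

The results may be summarized as follows.

(1) For $\mu<0$, the exponent of the ARL and the limit law of the run length are determined under the original assumptions. Under (B), the ARL is determined up to a factor $1+o(1)$.

(2) For $\mu\ge0$ there are four regimes, and the leading constant is found in each.

The results concern windows of length $\lceil ac\rceil$ and observations that have the same law from the start. For lattice increments with $\mu<0$, Theorem 2 applies, but we have not computed the prefactor.

\bigskip
\section*{Appendix: Proofs of Theorems}
\setcounter{equation}{0}
\renewcommand\theequation{A.\arabic{equation}}

The blocking argument and the counting of clusters by their last point follow Newell (1964) and O'Brien (1987); see also Aldous (1989). The treatment of a boundary crossing by a change of measure and an overshoot correction follows Siegmund (1985). Positive association was already used for this test by Tang and Han. The letter $C$ denotes constants that do not depend on $c$. We use the following known results.

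\smallskip\noindent
\textbf{(F1)} Two increasing events, or two decreasing events, determined by independent real variables are nonnegatively correlated (Esary, Proschan and Walkup 1967).

\smallskip\noindent
\textbf{(F2)} For every $x$, $\PP(S_n\ge nx)\le e^{-nI(x)}$ and $n^{-1}\log\PP(S_n\ge nx)\to-I(x)$ as $n\to\infty$ (Dembo and Zeitouni 1998, Section 2.2.1).

\smallskip\noindent
\textbf{(F3)} Under (B), with $\phi$ the standard normal density and $\delta>0$ fixed,
\[
\PP^\theta(S_n\in[y,y+\delta))=\frac{\delta}{\sigma_\theta\sqrt n}\Big[\phi\Big(\frac{y-n\mu_\theta}{\sigma_\theta\sqrt n}\Big)+o(1)\Big]\qquad(n\to\infty),
\]
uniformly in $y$ and in $\theta$ from compact subsets of $\{\psi<\infty\}$ (Stone 1967; Borovkov 2013, Sections 8.7 and 9.3).

\smallskip\noindent
\textbf{(F4)} In the setting of Theorem 3, $e^{\gamma y}\PP(\sup_{j\ge0}S_j\ge y)$ is at most one and tends to $\zeta(0)/(\gamma\mu_\gamma)$ as $y\to\infty$. With $\lambda=\alpha-\beta$, the overshoot $R_y$ at the first passage below $-y\le0$ satisfies
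\[
\EE^\beta R_y\le\frac{\EE^\beta Z_1^2}{|\mu_\beta|},\qquad\lim_{y\to\infty}\EE^\beta e^{-\lambda R_y}=\frac{\zeta(h)}{\lambda|\mu_\beta|}
\]
(Lorden 1970; Siegmund 1985, Chapter VIII).

\smallskip\noindent
\textbf{(F5)} Let $V$ be a centred random walk with step variance $\sigma^2\in(0,\infty)$, and let $N$ be its first entrance time $n\ge1$ into $(-\infty,0]$. Then $\omega=-\EE V_N\in(0,\infty)$,
\[
\PP(N>n)\sim\frac{\omega}{\sigma}\sqrt{\frac2{\pi n}},\qquad\PP\Big(\min_{j\le n}V_j>-y\Big)\le\frac{C(1+y)}{\sqrt n}\quad(y\ge0),
\]
and, given $N>n$, the process $V_{\lfloor ns\rfloor}/(\sigma\sqrt n)$, $0\le s\le1$, converges weakly to $W^+$ (Feller 1971, Sections XII.7 and XVIII.5; Kozlov 1976; Bolthausen 1976).

\bigskip
\textbf{Proof of Theorem 1.} For fixed $n<N$ we have $g(S_n/n)>0$, so there is no alarm at $n$ once $c$ is large. If $N\le m$, then $M_N\ge S_N>0\ge cg(S_N/N)$, so $T\le N$. Hence $T\to N$, and
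\begin{equation}\label{TN}
T\wedge m\le N.
\end{equation}
Let $\mu\le0$. On $\{N=\infty\}$ the strong law gives $\sup_nS_n/n<x^*$, so $\inf_ng(S_n/n)>0$. It also gives $\max_{n\le m}M_n^+=o(c)$. Therefore $T>m$ for large $c$. On $\{N<\infty\}$ we have $T=N\le m$ for large $c$. \done

\textbf{Proof of Theorem 2(i).} Extend $(Z_i)$ to an i.i.d.\ sequence indexed by $\mathbb Z$, and extend $S$ by $S_0=0$ and $S_n-S_{n-1}=Z_n$. Consider the stationary increasing events
\[
A_n=\{M_n^\infty\ge cg((S_n-S_{n-m})/m)\},\qquad M_n^\infty=\sup_{k\ge1}(S_n-S_{n-k}),
\]
and let $\pi_c=\PP(A_n)$. The window average is either at least $x_0$ or less than $x_0$. In both cases,
\begin{equation}\label{big}
M_n^\infty\ge acx_0\quad\text{on }A_n.
\end{equation}

Fix $\vartheta>0$ with $\psi(\vartheta)<0$, and $y_0>0$ with $I(y_0)<\infty$. Call the integral in (\ref{var}) the cost of a path. Every admissible path reaches $x_0$, and $I(x)\ge\vartheta x^+$, so $J_*\ge\vartheta x_0>0$. A path with slope $y_0$ for long enough and slope $\mu$ afterwards shows that $J_*<\infty$.

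Let $A_n'$ be defined like $A_n$ with the restriction $k\le\ell:=\Gamma m$. For a sufficiently large fixed integer $\Gamma$, (\ref{big}) gives
\begin{equation}\label{trunc}
\PP(A_n\setminus A_n')\le\sum_{k>\ell}e^{k\psi(\vartheta)}\le Ce^{-2mJ_*}.
\end{equation}

We first prove that
\begin{equation}\label{pi}
\pi_c=e^{-mJ_*+o(m)}.
\end{equation}
The following modification of a path will be used twice. Replace $\varphi'$ by $\max(\varphi',y_0)$ on $[t,t+\eta]$. This does not lower $\varphi(1)$, makes the value at $t+\eta$ at least $\varphi(t)+\eta y_0$, and adds at most $\eta I(y_0)$ to the cost.

Thus there are paths with $\varphi(t)>G(\varphi(1))$ and cost arbitrarily near $J_*$. Take one, and include $t$ and $1$ among its breakpoints $t_j$. Require the reversed walk $\check S_k=S_m-S_{m-k}$ to have average slope at least that of $\varphi$ between consecutive times $\lfloor mt_j\rfloor$. For large $m$ this forces $A_m$. Independence and (F2) give the lower bound in (\ref{pi}).

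For the upper bound, fix $k\le\ell$ and suppose that $\check S_k\ge cg(\check S_m/m)$. Split the first $k\vee m$ reversed increments at $k\wedge m$ into groups of sizes $n_1,n_2$ with averages $y_1,y_2$, omitting an empty group. Let $\varphi$ have slopes $y_1\vee\mu$ and $y_2\vee\mu$ for times $n_1/m$ and $n_2/m$, and slope $\mu$ afterwards. Then
\[
\varphi(k/m)\ge(ac/m)G(\varphi(1))\ge G(\varphi(1))-G(\mu)/m.
\]
The modification with $\eta=G(\mu)/(my_0)$ shows that $n_1I(y_1)+n_2I(y_2)\ge mJ_*-C$. The two summands are independent, and by (F2) each is stochastically at most a standard exponential variable. The event therefore has probability at most $Cme^{-mJ_*}$. Summing over $k$ and using (\ref{trunc}) proves (\ref{pi}).

Next put
\[
Q_L=\bigcap_{j=1}^LA_{m+j}^c,\qquad\Lambda'=\PP(A_m\cap Q_\ell),\qquad r=m^3,\qquad p=\PP\Big(\bigcup_{n=1}^rA_n'\Big).
\]
The event $A_n'$ depends only on $Z_{n-\ell+1},\ldots,Z_n$. Keeping every $\ell$th event gives $p\ge(1-o(1))r\pi_c/\ell$, while $p\le r\pi_c\to0$. Decompose the union according to the last event that occurs. Independence at distance $\ell$ and (\ref{trunc}) give
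\[
p=r\Lambda'+O(\ell\pi_c+r^2\pi_c^2+r\ell e^{-2mJ_*}).
\]
Each error term is $o(p)$, so $p\sim r\Lambda'$. In particular, $\Lambda'=e^{-mJ_*+o(m)}$.

Divide the times after $m$ alternately into gaps of length $\ell$ and blocks of length $r$, starting with a gap. Let $\nu$ be the index of the first block in which some $A_n'$ occurs. Then $\nu$ is geometric with parameter $p$ and independent of $Z_1,\ldots,Z_m$, and
\begin{equation}\label{dom}
T\le m+\nu(r+\ell).
\end{equation}
An alarm at $n\ge m$ implies $A_n$. Now $p\nu$ is tight and $\ell\pi_c+re^{-2mJ_*}=o(p)$. So, with probability tending to one, no $A_n$ occurs in the first $\nu$ gaps and no $A_n\setminus A_n'$ occurs in the first $\nu$ blocks. In that case $T>m$ implies $T>(\nu-1)(r+\ell)$.

It follows that $\Lambda'T-\mathbf 1\{T>m\}p\nu\to0$ in probability. By Theorem 1, $\Lambda'T\Rightarrow\chi\mathcal E$, and (\ref{dom}) gives convergence of all moments. In particular,
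\begin{equation}\label{mean}
\EE T\sim q/\Lambda',
\end{equation}
which proves (i). \done

\textbf{Proof of Theorem 2(ii) and (iii).} Suppose that a block of at least $m$ increments has sum at least $cg(0)$, and that its last $m$ increments have nonnegative sum. Then the alarm condition holds at the end of the block. Take blocks of length $\lceil c^2\rceil$ in (ii), and of length $\lceil Kc\rceil$ with $K$ large in (iii). By the central limit theorem or the law of large numbers, together with (F1), the probability of this event is bounded away from zero. Hence $T/c^2$ in (ii) and $T/c$ in (iii) are uniformly integrable.

In (ii), $c^{-1}S_{\lfloor c^2t\rfloor}$ converges weakly to $\sigma W(t)$, where $W$ is Brownian motion. Thus $c^{-1}M_{\lfloor c^2t\rfloor}$ converges to a process with the law of $\sigma|W|$. Since $m=o(c^2)$, this limit is independent of the limit of $\mathbf 1\{T>m\}$. Asymptotic equicontinuity also gives $\max_{m\le n\le Kc^2}|\hat Z_n|\to0$ in probability for each $K$. By Theorem 1, $T/c^2$ converges in law to $\chi$ times an independent copy of the hitting time of $g(0)$ by $\sigma|W|$. That hitting time has mean $g(0)^2/\sigma^2$.

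In (iii), the strong law gives $M_n/n\to\mu$. It also gives $\max_{n_0\le n\le Kc}|\hat Z_n-\mu|\to0$ as $n_0,c\to\infty$, for each $K$. By Theorem 1, $T/c\to\mathbf 1\{N=\infty\}g(\mu)/\mu$ almost surely. Taking expectations proves both parts. \done

\textbf{Proof of Theorem 2(iv) and (v).} The alarm condition holds whenever a full window has average at least $x^*$. For $\mu\ge x^*$ this has probability bounded away from zero. Using disjoint windows,
\begin{equation}\label{late}
\EE(T-m)^+\le Cm\,\PP(T>m).
\end{equation}
In (v), $\EE N$ is finite and has the stated value (Feller 1971, Section XII.7). Thus the right side of (\ref{late}) is at most $Cm\PP(N>m)\to0$. By Theorem 1 and (\ref{TN}), $\EE(T\wedge m)\to\EE N$. This proves (v).

In (iv), apply (F5) to $V_n=n\mu-S_n$. Let $n_c=(c\sigma|g'(\mu)|/\mu)^{2/3}$ and $n=\lceil tn_c\rceil$. We claim that, for all but countably many $t>0$,
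\begin{equation}\label{mea}
\PP(T>n\mid N>n)\to\PP(\Xi>t^{3/2}).
\end{equation}
Fix $0<\eta<1/2$. Given $N>n$, uniformly for $\eta n\le k\le n$,
\[
M_k=\mu k+O_P(\sqrt n),\qquad cg(\hat Z_k)=(1+o_P(1))\,c|g'(\mu)|V_k/k.
\]
So the absence of an alarm in this range becomes, in the limit, the condition $W^+(s)>t^{3/2}s^2$ on $[\eta,1]$. It remains to show that alarms before $\eta n$ are negligible as $\eta\to0$.

The event $\{M_k\le Kk\text{ for all }k\le n\}$ is decreasing, and has probability near one for large $K$. The event $\{N>n\}$ is also decreasing, so by (F1) the same is true conditionally on $N>n$. On these two events, $T\le\eta n$ implies $g(\mu-V_T/T)\le KT/c$. Hence $V_T\le CKT^2/c$ for large $c$. The strong Markov property and (F5) bound the probability that all this occurs by
\[
Cn^{-1/2}\big[\PP(T<N)+Kc^{-1}\EE(N\wedge\eta n)^2\big]=n^{-1/2}\big[o(1)+O(K\eta^{3/2})\big].
\]
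Here we used Theorem 1 and $N<\infty$. Divide by $\PP(N>n)$, then let $\eta\to0$ and $K\to\infty$. This proves (\ref{mea}).

Now let $n\le m$ be arbitrary. On $\{T>n\}$ we have $N>n$ and $n\mu-V_n<cg(\mu-V_n/n)$. Considering separately $V_n\ge n\mu/2$ and $V_n<n\mu/2$, we get $V_n\ge n^2/(Cc)$. Optional stopping gives $\EE(V_n;N>n)\le\omega$, so $\PP(T>n)\le Cc/n^2$. With (\ref{late}), this yields $\sum_{n>Kn_c}\PP(T>n)\le Cc^{1/3}/K+C$.

For $n\le Kn_c$ we use (\ref{mea}), (F5) and dominated convergence. Altogether,
\[
\frac{\EE T}{\sqrt{n_c}}\to\frac\omega\sigma\sqrt{\frac2\pi}\int_0^\infty t^{-1/2}\PP(\Xi>t^{3/2})\,dt=\frac\omega\sigma\sqrt{\frac8\pi}\,\EE\Xi^{1/3}.
\]
The constant is finite because $\Xi\le W^+(1)$. It is positive because the law of $W^+$ is equivalent to that of a three-dimensional Bessel process on $[0,1]$, so that $W^+(s)/s\to\infty$ as $s\downarrow0$. \done

For the rest of the Appendix, assume the hypotheses of Theorem 3. Put
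\[
Y_1=\sup_{j\le0}(-S_j),\qquad Y_2=\max_{0\le j<m}(-S_j),\qquad b(y)=cg(y/m)-y,
\]
and $B_i=\{Y_i\ge b(S_m)\}$. Then $M_m^\infty=S_m+\max(Y_1,Y_2)$ and $A_m=B_1\cup B_2$. The variable $Y_1$ is independent of $(Z_j)_{j\ge1}$ and has the law of $\sup_{j\ge0}S_j$.

Choose $\delta=\delta_m\to0$, with $\delta\ge m^{-1/4}$, so slowly that (F3) still holds uniformly for $n\ge\sqrt m$ and for all the tilts used on $K_1$ and $K_2$. Call $\Delta_x=\{S_m\in[mx,mx+\delta)\}$ a cell.

\medskip
\textbf{Lemma 1.} {\itshape Uniformly for $x\in K_i$,
\begin{equation}\label{cellup}
\PP(B_i\cap\Delta_x)\le C\delta m^{-1/2}e^{-mJ_i(x)}.
\end{equation}
If $x\to\bar x$ in $K_i$ and $m(x_0-x)\to\infty$, then
\begin{equation}\label{cell}
\PP(B_i\cap\Delta_x)\sim\frac{\delta f_i(x)}{\sqrt{2\pi m}}\,e^{\epsilon\lambda_i(x)G(x)-mJ_i(x)}.
\end{equation}
In that case, given $B_i\cap\Delta_x$ and for fixed $L$, the variables $Y_i-b(S_m),Z_1,\ldots,Z_L$ converge in law to independent variables. The first is exponential with rate $\lambda_i(\bar x)$, and the others have the step law of $\PP^{\theta_i(\bar x)}$.}

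\medskip
\textbf{Proof.} Let $d=m(G(x)-x)\ge m(x_0-x)$. On $\Delta_x$ we have $b(S_m)=d-\epsilon G(x)+O(\delta)$. Let $u$ be a bounded sequence, and let $F\ge0$ be a bounded continuous function of $Z_1,\ldots,Z_L$. By monotonicity in $u$, it suffices to prove that
\begin{equation}\label{key}
\EE(F;\,Y_i\ge d+u,\ \Delta_x)=\frac{\delta f_i(x)}{\sqrt{2\pi m}}\,e^{-mJ_i(x)-\lambda_i(x)u}\big(\EE^{\theta_i(x)}F+o(1)\big)
\end{equation}
when $d\to\infty$, together with the corresponding upper bound for all $d\ge0$.

For $i=1$, the variable $Y_1$ factors out, and (F4) gives its tail. Tilt $Z_1,\ldots,Z_m$ by $\theta(x)$. The likelihood ratio on $\Delta_x$ is $e^{-mI(x)+O(\delta)}$. Condition on $Z_1,\ldots,Z_L$ and apply (F3) to the remaining steps. This gives both assertions.

For $i=2$, write $\lambda=\alpha-\beta$ and
\[
\tau=\min\{j\ge0:S_j\le-d-u\},\qquad R=-S_\tau-d-u.
\]
Then $\{Y_2\ge d+u\}=\{\tau<m\}$. Under $\widetilde\PP$, let the steps have tilt $\beta$ up to $\tau$ and tilt $\alpha$ afterwards. Since $\psi(\alpha)=\psi(\beta)=h$, the likelihood ratio of the first $m$ steps on $\{\tau<m\}$ is $\exp(mh-\alpha S_m+\lambda S_\tau)$. The left side of (\ref{key}) therefore equals
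\begin{equation}\label{tilt}
e^{-mJ_2(x)-\lambda u+O(\delta)}\,\widetilde\EE(Fe^{-\lambda R};\,\tau<m,\ \Delta_x).
\end{equation}

By (\ref{h}), $d=m(1-t)|\mu_\beta|$, and $t$ is bounded away from zero on $K_2$. Chebyshev's inequality gives $\widetilde\PP(\tau>m(1-t/2))=O(1/m)=o(\delta m^{-1/2})$. On the complementary event, (F3) gives
\begin{equation}\label{cond}
\widetilde\PP(\Delta_x\mid\mathcal F_\tau)=\frac{\delta}{\sigma_\alpha\sqrt{m-\tau}}\Big[\phi\Big(\frac{\mu_\alpha(\tau-m(1-t))+u+R}{\sigma_\alpha\sqrt{m-\tau}}\Big)+o(1)\Big],
\end{equation}
where $\mathcal F_n=\sigma(Z_1,\ldots,Z_n)$. This proves the upper bound.

Now let $d\to\infty$. The overshoot $R$ is tight by (F4), $\tau/m-(1-t)\to0$ in probability, and
\[
|\mu_\beta|(\tau-m(1-t))=S_\tau-\tau\mu_\beta+u+R.
\]
Apply the functional central limit theorem for triangular arrays, whose third moments are bounded here. It shows that $(\tau-m(1-t))/\sqrt m$ converges to a centred normal variable with variance $(1-t)\sigma_\beta^2/\mu_\beta^2$, evaluated at $\bar x$. The variance may be zero. The limit is independent of the first $L$ steps.

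To separate the overshoot, fix a large $y$ and let $\tau'$ be the passage time below $-d-u+y$. By (F4), the distance remaining at $\tau'$ lies in $[y/2,y]$ with probability $1-O(1/y)$. For fixed $y$, the difference $\tau-\tau'$ is tight, and the step law converges in total variation to its value at $\bar x$. Applying (F4) to that limiting law gives
\[
\widetilde\EE(e^{-\lambda R}\mid\mathcal F_{\tau'})-\frac{\zeta(h)}{\lambda|\mu_\beta|}\to0
\]
in probability, as $c\to\infty$ and then $y\to\infty$.

Also $\tau'\ge L$ with probability tending to one, and $(\tau,u+R)$ may be replaced by $(\tau',0)$ in (\ref{cond}). So $e^{-\lambda R}$ may be replaced by the above constant in (\ref{tilt}). Averaging the normal density in (\ref{cond}), we find that the expectation in (\ref{tilt}) is
\[
\frac{\delta}{\sqrt{2\pi m}}\,\frac{\zeta(h)}{\lambda|\mu_\beta|}\Big(t\sigma_\alpha^2+(1-t)\frac{\sigma_\beta^2\mu_\alpha^2}{\mu_\beta^2}\Big)^{-1/2}\big(\EE^\beta F+o(1)\big).
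\]
This is (\ref{key}). \done

\textbf{Proof of Theorem 3.} By (\ref{mean}), we must show that $\Lambda'\sim\Lambda$. Let $J_0=\min_i\min_{K_i}J_i$. Let $\Lambda^{(L)}$ be (\ref{Lam}) with $\bar\xi$ replaced by $\bar\xi_L=\max_{1\le j\le L}\xi_j$ in the expectations that define $\HH$ and $w_0$. We set $\bar\xi_0=-\infty$.

\smallskip
\emph{Step 1: localization.} Equation (\ref{h}) says that the partial derivative of $J_2$ in $h$ vanishes. Hence
\begin{equation}\label{der}
J_1'=\theta(x)-\gamma(1+\kappa),\qquad J_2'=\beta-\kappa\lambda_2 .
\end{equation}
When $x_0<\bar z$, we also have
\begin{equation}\label{corner}
J_i(x_0)=I(x_0),\qquad J_i'(x_0)=(1+\kappa(x_0))(\lambda_0-\lambda_i(x_0)).
\end{equation}
Each $J_i'$ is negative at the left end of $K_i$, and $J_1'(x_1)>0$ if $x_0\ge\bar z$. So $J_i>J_0$ at these endpoints.

Since $b$ decreases, (F4) gives $\PP(B_1,S_m\le m\mu)\le Ce^{-mJ_1(\mu)}$.

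Suppose $x_0<\bar z$, and take $\beta,\lambda_2,h$ at $x_2$. On $B_2\cap\{S_m\le mx_2\}$ we have $\beta S_m\ge\beta mx_2$, and $S_m-S_j\ge cg(x_2)$ for some $0\le j<m$. Since $\EE e^{\lambda_2(S_m-S_j)+\beta S_m}=e^{mh}$, this event has probability at most $Cme^{-mJ_2(x_2)}$.

Suppose instead $x_0\ge\bar z$. Then $acx_0>(m-1)\bar z$, so by (\ref{big}) we have $Y_1\ge Y_2$ on $A_m$, and $B_2$ can be ignored. By the choice of $x_1$,
\[
\PP(B_1,S_m\ge mx_1)\le e^{-\gamma b(mx_1)}\,\EE e^{\theta(x_1)(S_m-mx_1)}\le Ce^{-mJ_1(x_1)}.
\]
Thus $B_i$ may be restricted to $S_m/m\in K_i$, with an error exponentially smaller than $e^{-mJ_0}$. Shifting these cut-offs for $S_m$ by a bounded amount changes only the constants. The range $S_m>mx_0$, present when $x_0<\bar z$, is retained and treated in Step 3.

Say that we are in the \emph{corner case} if $x_0<\bar z$, $I(x_0)=J_0$ and both $J_i'(x_0)<0$. Whenever the last two derivatives are negative, $0<w_0<\infty$. Indeed, $\EE\xi_1<0$, and the exponential martingale inequality gives $\PP(Y\ge y)\le e^{-\gamma y}+e^{-\lambda_2(x_0)y}$.

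Outside the corner case, some $J_i$ attains $J_0$ at a point $\bar x$ with $J_i'(\bar x)=0$. Then $J_i(x)\le J_0+C(x-\bar x)^2$, and so $\Lambda^{(0)}\ge C^{-1}e^{-mJ_0}$. In all cases,
\begin{equation}\label{L0}
C^{-1}m^{-1/2}e^{-mJ_0}\le\Lambda^{(0)}\le Cm^{1/2}e^{-mJ_0}.
\end{equation}

\emph{Step 2: the process after a crossing.} Put $S_j'=S_{m+j}-S_m$ and
\[
D_j=M_m^\infty+S_j'-cg\big((S_m+S_j'-S_j)/m\big),
\]
so that $D_0=\max(Y_1,Y_2)-b(S_m)$. The event
\[
\max_{0\le i<j\le2\ell}(S_j'-S_i')<acx_0
\]
is independent of $A_m$, and its probability tends to one. On this event, (\ref{big}) shows that $A_{m+j}=\{D_j\ge0\}$ for all $j\le2\ell$.

If $S_m/m\to\bar x$ and the variables $S_j,S_j'$, $j\le L$, are tight, then
\begin{equation}\label{lin}
D_j=D_0+(1+\kappa(\bar x))S_j'-\kappa(\bar x)S_j+o_P(1),\qquad j\le L.
\end{equation}

\emph{Step 3: summing over cells.} We show that for each fixed $L\ge0$,
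\begin{equation}\label{finite}
\PP(A_m\cap Q_L)=\Lambda^{(L)}+o(\Lambda^{(0)}).
\end{equation}
Partition the values of $S_m$ into cells, with one grid point at $mx_0-m^{1/4}$.

Below this point, $b(S_m)\ge m^{1/4}-x_0$. By the independence of $Y_1$, the probability of $B_1\cap B_2$ in this range is at most $Ce^{-\gamma m^{1/4}}$ times that of $B_2$. We may therefore treat the two events separately, taking $D_0=Y_i-b(S_m)$ on $B_i$.

By Lemma 1 and (\ref{lin}), the conditional probability given $B_i\cap\Delta_x$ that $D_1,\ldots,D_L$ are all negative is
\[
\EE(1-e^{\lambda_i(x)\bar\xi_L})^++o(1),
\]
where $\xi$ has parameters $\kappa(x),\theta_i(x)$. This estimate and (\ref{cell}) hold along every convergent sequence of points $x$, so they hold uniformly. Across one cell, the right side of (\ref{cell}) changes by a factor $1+o(1)$. Summation therefore gives the two integrals in $\Lambda^{(L)}$, with error $o(\Lambda^{(0)})$. If $x_0\ge\bar z$, Step 1 completes the proof of (\ref{finite}).

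Let $x_0<\bar z$, and consider the cells with left end $mx=mx_0+s$, where $s\ge-m^{1/4}$. For $s\le0$ we have (\ref{cellup}). For $s\ge0$, tilting by $\theta_0$ and using (F3) gives
\[
\PP(\Delta_x)\le C\delta m^{-1/2}e^{-mI(x_0)-\theta_0s}.
\]
These cells contribute $O(m^{-1/4}e^{-mJ_0})$ in total. Outside the corner case this is $o(\Lambda^{(0)})$, as is the last term of $\Lambda^{(L)}$, and (\ref{finite}) follows.

In the corner case the same bounds give, for some $\eta>0$,
\begin{equation}\label{maj}
\PP(A_m\cap\Delta_x)\le C\delta m^{-1/2}e^{-mJ_0-\eta|s|}.
\end{equation}
For bounded $s$, tilting by $\theta_0$ gives
\[
\PP(\Delta_x)\sim\frac{\delta}{\sigma_{\theta_0}\sqrt{2\pi m}}\,e^{-mI(x_0)-\theta_0s}.
\]
As in Lemma 1, given $\Delta_x$, every fixed initial segment of $S$ converges in law to that of $U$. Conditioning at time $\lfloor m/2\rfloor$ and using (F3), we also get, for fixed $k$,
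\[
\PP^{\theta_0}\Big(\min_{k<j<m}S_j\le0\ \Big|\ \Delta_x\Big)\le C\,\PP^{\theta_0}\Big(\inf_{j>k}S_j\le0\Big)+\frac{C\sqrt m}{\delta}\,\PP^{\theta_0}\Big(\inf_{j>m/2}S_j\le0\Big).
\]
The drift under $\PP^{\theta_0}$ is $x_0>0$. So the last term tends to zero exponentially fast, and the first tends to zero as $k\to\infty$. Hence, given $\Delta_x$, $Y_2$ converges to $-\inf_{j\ge0}U_j$ jointly with the initial segment.

On this cell, $b(S_m)=-(1+\kappa(x_0))s-\epsilon x_0+o(1)$. Pass to a subsequence along which $\epsilon$ converges. By (\ref{lin}) and dominated convergence, justified by (\ref{maj}), the contribution of these cells is $e^{-mI(x_0)}/(\sigma_{\theta_0}\sqrt{2\pi m})$ times
\[
\int_{\mathbb R}e^{-\theta_0s}\,\PP\big(0\le Y+(1+\kappa(x_0))s+\epsilon x_0<-\bar\xi_L\big)\,ds+o(1).
\]
Atoms of the limit laws affect only countably many $s$. By Fubini's theorem, the integral equals
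\[
\theta_0^{-1}e^{\epsilon\lambda_0x_0}\,\EE\big[e^{\lambda_0Y}(1-e^{\lambda_0\bar\xi_L})^+\big].
\]
This proves (\ref{finite}).

Taking $L=0$ gives $\pi_c\sim\Lambda^{(0)}$. By (\ref{pi}) and (\ref{L0}), $J_0=J_*$. Lemma 1 and the estimates above also show that, given $A_m$, the variable $D_0$ is tight and $S_m/m$ lies in a fixed compact interval with probability tending to one.

\smallskip
\emph{Step 4: clusters are short.} We claim that
\begin{equation}\label{anti}
\lim_{L\to\infty}\limsup_{c\to\infty}\PP\Big(\bigcup_{L<j\le2\ell}A_{m+j}\ \Big|\ A_m\Big)=0.
\end{equation}
For $0<\eta<1$, consider the events
\[
\{S_j\ge(\mu-\eta)j\text{ for }L<j\le2\ell\},\qquad\{S_j'\le(\mu+\eta)j\text{ for }L<j\le2\ell\}.
\]
By the strong law, their probabilities tend to one as $L\to\infty$, uniformly in $c$. The same holds given $A_m$: the first event is increasing, so (F1) applies, and the second is independent of $A_m$.

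On both events, $S_j'-S_j\le2\eta j\le4\Gamma m$. Let $\bar\kappa$ bound $\kappa$ on the $4\Gamma$-neighbourhood of the compact interval from Step 3. Since $g$ is nonincreasing,
\[
D_j\le D_0+(\mu+\eta+2\bar\kappa\eta)j\le D_0+\mu j/2,\qquad L<j\le2\ell,
\]
provided $\eta$ is small enough. Step 2 and the tightness of $D_0$ now give (\ref{anti}).

\smallskip
\emph{Step 5: conclusion.} The functions $x\mapsto\EE(1-e^{\lambda_i(x)\bar\xi_L})^+$ are continuous on $K_i$ and decrease to $\HH$ as $L\to\infty$. Where $\EE\xi_1<0$, the convergence is locally uniform by Chernoff's bound, so the limit is continuous there. At the other points the limit is zero, and it is continuous there because it is nonnegative and upper semicontinuous. By Dini's theorem the convergence is uniform. Together with dominated convergence for $w_0$, this gives
\[
\lim_{L\to\infty}\limsup_{c\to\infty}(\Lambda^{(L)}-\Lambda)/\Lambda^{(0)}=0.
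\]
Combining this with (\ref{finite}) and (\ref{anti}) yields $\Lambda'=\Lambda+o(\pi_c)$.

Finally, choose $L$ so that the conditional probability in (\ref{anti}) is eventually at most $1/2$. If $A_m$ occurs and that union does not, then the last of $A_m,\ldots,A_{m+L}$ to occur is followed by $\ell$ times without an occurrence. By stationarity,
\[
\pi_c/2\le(L+1)\Lambda'\le(L+1)\pi_c.
\]
Therefore $\Lambda'\sim\Lambda$, and both have the order of $\Lambda^{(0)}$. The theorem follows from (\ref{mean}) and (\ref{L0}). \done

\textbf{Proof of Corollary 1.} Differentiating (\ref{h}) and (\ref{der}) gives
\[
J_1''=\sigma_{\theta(x)}^{-2}+\gamma G''>0,\qquad J_2''=\lambda_2G''+\frac{(\kappa|\mu_\beta|+(1+\kappa)\mu_\alpha)^2}{\Sigma^2}>0.
\]
Suppose $x_0<\bar z$ and $\lambda_0\ge\gamma$. Then $\theta_0>\gamma$, so $\beta<0$ at $x_0$ and $\lambda_2(x_0)>\theta_0>\lambda_0$. By (\ref{corner}), at most one $J_i'(x_0)$ is nonnegative. This gives the division into cases.

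If $J_i'(x_0)<0$, convexity shows that the $i$th integral in (\ref{Lam}) is $O(e^{-mI(x_0)-\eta m^{1/4}})$ for some $\eta>0$, which is negligible. This proves (c).

In (a) and (b), one integral remains and $w_0=0$. At the zero $\bar x$ of $J_i'$, (\ref{der}) gives $\theta_i(\bar x)\ge0$. Hence $\EE\xi_1\le\mu<0$ and $w_i(\bar x)>0$. Laplace's method proves (a). In (b) the minimum is at the endpoint, and $m^{-3/4}=o(m^{-1/2})$, so we obtain half of the Gaussian integral. \done

\end{document}
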